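# The Efficiency Frontier of a Regression Slope Is Uniformly Attainable for Four Error Moments but Not for Six

Claude

*Autonomous unpublished manuscript*

## Abstract

For simple linear regression with a bounded random regressor and i.i.d. errors independent of it, we characterize the smallest slope variance coefficient $g_S^*$ that $2S$ error moments guarantee, and decide when the guarantee can hold uniformly in the unknown error law. A score chosen from the same four moments as second-order least squares (SLS) has strictly smaller asymptotic variance than SLS, unless the skewness is zero and the excess kurtosis is non-negative. One estimator attains $g_2^*$, with Gaussian error probabilities up to $O(N^{-1/196})$, simultaneously over all laws with a finite fourth moment and more than two support points. No density or bound on the kurtosis is needed. No estimator does the same for the coefficient $g_S$ of the polynomial maximization method at any degree $S\ge3$, even up to a constant factor. On symmetric laws, $g_S$ is uniformly attainable exactly when $S\le4$. Under a sufficiently large common bound on the density and the $q$-th absolute moment, it is uniformly attainable exactly when $q>S-2$.

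**Keywords:** second-order least squares · polynomial maximization method · Fisher information · moment constraints · uniform efficiency

## 1 Introduction

When regression errors are not Gaussian, a few of their moments can be used to improve on ordinary least squares (OLS). Second-order least squares (SLS; Wang and Leblanc, 2008) uses four moments. The polynomial maximization method (PMM; Kunchenko, 2002) of degree $S$ uses $2S$. Zabolotnii (2026) identified SLS with degree-two PMM and studied the resulting scale of variances: degree $S$ multiplies the OLS slope variance by a coefficient $g_S$, with $1\ge g_2\ge g_3\ge\cdots$. These coefficients are attractive because they look like guarantees. Whatever the error law, its first few moments appear to say how accurately the slope can be estimated.

Two things stand between the formulas and that reading. First, $g_S$ is optimal only among polynomial scores, so the same moments may guarantee more. Second, $g_S$ is a limit at a fixed law, and the sample size at which it becomes relevant may depend on the law without bound. Take the errors

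$$(1-10^{-6})\,\mathcal N(0,1)+10^{-6}\,\mathcal N(10^8,10^{-12}).$$

The degree-three formula gives a variance more than $4900$ times smaller than the Cramér–Rao bound for standard Gaussian errors (§5). Yet a sample of size $1000$ consists of standard Gaussian errors with probability $0.999$. We determine the degrees at which this kind of failure occurs, and the best guarantee at the degrees where it does not.

We treat one slope, a bounded random regressor, and i.i.d. errors independent of it, with $2S$ moments and more than $S$ support points. There are three contributions.

1. *The frontier.* The best coefficient $g_S^*$ that $2S$ moments guarantee comes from a Schrödinger ground state with a polynomial potential (Theorem 1). It satisfies $g_2^*<g_2$ outside one half-line of the skewness–kurtosis plane (Theorem 2). A feasible estimator achieves it at each fixed law (Proposition 1).
2. *Uniform attainment.* One estimator attains $g_2^*$ uniformly over all laws, and $g_3^*$ uniformly over all symmetric laws (Theorem 3). This is the main result. Neither coefficient can be lowered to another function of the same moments.
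3. *The boundary.* We classify the uniformly attainable degrees for arbitrary laws, for symmetric laws, and under density and moment bounds (Theorem 4). On arbitrary laws, the SLS coefficient is the last uniformly attainable member of the PMM scale.

Section 2 gives notation and background. Section 3 constructs the frontier, Section 4 proves uniform attainment, and Section 5 locates its boundary. Section 6 discusses limitations. Three technical proofs are in the Supplement at the end.

## 2 Background and literature map

### 2.1 Notation

The model is

$$y_i=\beta_0+\beta_1x_i+e_i,\qquad i=1,\dots,N.$$

The error law is $P$, with variance $\sigma^2$, skewness $\gamma_3$ and excess kurtosis $\gamma_4$. We put $v=\operatorname{Var}(x)$ and $c_2=\sigma^2/v$. Functions of the error have argument $\xi$. The standard normal upper tail is $\bar\Phi$, and $d_K$ is the Kolmogorov distance. The letters $c,C$ denote positive constants that may change between occurrences.

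The PMM coefficient can be written as

$$\frac1{\sigma^2g_S}=J_S(P)=\max_{\deg p\le S}\mathbb E_P(2p'-p^2)=\max_{\deg p\le S}\frac{(\mathbb E_Pp')^2}{\mathbb E_Pp^2}.\tag{1}$$

In particular, $g_2=1-\gamma_3^2/(2+\gamma_4)$ is the SLS coefficient.

### 2.2 Fisher information

For a law $G$ with density $f$ and $\sqrt f\in H^1(\mathbb R)$, put $I(G)=I(f)=4\int\{(\sqrt f)'\}^2$. Otherwise put $I(G)=\infty$. We use the following standard facts (see Huber and Ronchetti, 2009, Chapter 4).

The functional $I$ is convex and weakly lower semicontinuous. It is subadditive on finite measures, and convolution with a measure of mass at most one does not increase it. If $\int f\le1$, then

$$\sup f\le\tfrac12\textstyle\int|f'|\le\tfrac12\sqrt{I(f)}.\tag{2}$$

If $I(G)<\infty$, $\psi\in C^1$ and $\mathbb E_G(\psi^2+|\psi'|)<\infty$, integration by parts gives

$$I(G)-\mathbb E_G(2\psi'-\psi^2)=\mathbb E_G(\psi+f'/f)^2\ge0.\tag{3}$$

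Rescaling $\psi$ yields $I(G)\ge(\mathbb E_G\psi')^2/\mathbb E_G\psi^2$. Under any law, the inequality $2ab-b^2\le a^2$ gives

$$\mathbb E(2\psi'-\psi^2)\ge J>0\quad\Longrightarrow\quad \mathbb E\psi'\ge\frac J2,\qquad\frac{\operatorname{Var}\psi}{(\mathbb E\psi')^2}\le\frac1J.\tag{4}$$

For a fixed error law $G$ with $I(G)<\infty$, the submodel $\beta_0=-\beta_1\mathbb Ex$ is differentiable in quadratic mean with information $vI(G)$. By the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), every sequence of estimators satisfies

$$\liminf_N\ \sup_\beta\ \Pr\{\sqrt{Nv}\,|\hat\beta_N-\beta_1|>t\}\ge2\bar\Phi\big(t\sqrt{I(G)}\big),\qquad t>0.\tag{5}$$

### 2.3 Three strands of earlier work

*Polynomial information.* The use of (1) as a moment bound for Fisher information is old; see Fintushal (1975) and, for four moments, Stein and Nossek (2015). Newey (1988) obtained efficient regression estimators from a growing number of moment conditions. Kim and Ma (2012) proved that SLS is efficient when only the conditional mean and variance of the error are restricted. These efficiency results concern a fixed error law.

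*Least favourable laws.* Huber (1964) showed that minimax scores come from minimizing Fisher information over a convex class, and introduced the calculation based on $2\psi'-\psi^2$. Živojnović (1998) studied the minimization under moment constraints. Theorem 1 follows this method. We prove it in full because we need uniqueness and growth bounds, including when the infimum is not attained.

*Adaptive and finite-sample estimation.* Stone (1975) and Bickel (1982) attain the Fisher bound at a fixed unknown law. For the mean, Lee and Valiant (2022), following Catoni (2012), attain the sharp sub-Gaussian bound uniformly over all laws with finite variance. That is a uniform guarantee from two moments. For symmetric location, Gupta, Lee and Price (2023) attain a smoothed Fisher information in finite samples. They also note that a rare atom makes the unsmoothed information unattainable. Our counterexamples adapt that device so that a polynomial of low degree detects the rare component.

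## 3 The frontier of $2S$ moments

Let $S\ge2$. We use the following assumptions.

- **A1** (*errors*). The errors are i.i.d. with mean zero and are independent of the design.
- **A2** (*moments*). $\mathbb Ee^{2S}<\infty$.
- **A3** (*support*). The support of $P$ has more than $S$ points.
- **A4** (*design*). The $x_i$ are i.i.d. from a fixed law, with $v>0$ and $|x-\mathbb Ex|\le B\sqrt v$.

Let $\mathcal P_S$ be the class of centered laws satisfying A2–A3. Our functionals are translation invariant and the intercept absorbs a shift, so we may describe a law by any of its translates. Define

$$I_S(P)=\inf\{I(G):\mathbb E_G\xi^j=\mathbb E_P\xi^j,\ 1\le j\le2S\},\qquad g_S^*=\frac1{\sigma^2I_S(P)}.$$

By (1) and (3), $I_S\ge J_S>0$, so $g_S^*\le g_S$.

A positive coefficient $g=g(P)$ is **uniformly attainable** on a class $\mathcal P$ if some sequence of estimators satisfies, for every $t>0$,

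$$\limsup_N\ \sup_{P\in\mathcal P,\ \beta}\ \Pr\Big\{|\hat\beta_N-\beta_1|>t\sqrt{c_2(P)g(P)/N}\Big\}\le2\bar\Phi(t).\tag{6}$$

Each law is held to its own advertised variance, and the estimator is not told the moments.

### 3.1 The optimal score

Call a polynomial $V$ *admissible* if $\int Vw^2\le4\int w'^2$ for every compactly supported $w\in H^1$. Testing with one arch of a sine shows that an admissible $V$ satisfies

$$\min_{[a,a+\ell]}V\le4\pi^2/\ell^2\qquad(a\in\mathbb R,\ \ell>0).\tag{7}$$

**Theorem 1 (The moment frontier).** *Assume A1–A4.*

*(a) There is a unique admissible polynomial $V_P$ of degree at most $2S$ with $\mathbb E_PV_P=I_S(P)$. It tends to $-\infty$ at both ends of the line, and it depends on $P$ only through the first $2S$ moments.*

*(b) The equation $4u''+V_Pu=0$ has a unique non-negative solution in $H^1$ with $\int u^2=1$, and this solution is positive. At every law with the same $2S$ moments as $P$, the score $\psi_P=-2u'/u$ satisfies*

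$$\operatorname{Var}\psi_P/(\mathbb E\psi_P')^2\le\sigma^2g_S^*.$$

*(c) If a function $g$ of the first $2S$ moments is uniformly attainable on $\mathcal P_S$, or on the symmetric laws in $\mathcal P_S$, then $g\ge g_S^*$ on that class.*

*Proof. Step 1 (duality).* The moment vectors of laws satisfying A2–A3, with arbitrary mean, form the open convex set $\mathcal M\subset\mathbb R^{2S}$ on which the Hankel matrix is positive definite. Convolution with $\mathcal N(0,s^2)$ acts on moments by an invertible affine map that tends to the identity as $s\to0$. Every point of $\mathcal M$ is therefore the moment vector of a Gaussian convolution. Hence $I_S$ is a finite convex function on $\mathcal M$.

Affine functions of the moments have the form $\mathbb EV$ with $\deg V\le2S$. By a cutoff argument, admissibility extends to all $w\in H^1$ with $\int\xi^{2S}w^2<\infty$. Thus $V$ is admissible exactly when $\mathbb EV$ is an affine minorant of $I_S$. A supporting hyperplane gives an admissible $V$ with $\mathbb E_PV=I_S(P)>0$. By (7), $V$ is non-constant and tends to $-\infty$ at both ends. In particular, its coefficient of $\xi^{2S}$ is non-positive.

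*Step 2 (ground state).* A minimizing sequence for $I_S(P)$ is tight. Let $G_*$ be a weak limit point. It has the same moments as $P$ below order $2S$, and its moment of order $2S$ is no larger. Therefore

$$I_S(P)=\mathbb E_PV\le\mathbb E_{G_*}V\le I(G_*)\le I_S(P).\tag{8}$$

The square root $u$ of the density of $G_*$ is thus a zero of the non-negative form $4\int w'^2-\int Vw^2$. The first variation gives $4u''+Vu=0$. A zero of $u\ge0$ would be a double zero and would force $u\equiv0$, so $u>0$.

Since $G_*$ was chosen without reference to $V$, the identity $V=-4u''/u$ proves that $V$ is unique. Two $H^1$ solutions have a constant and integrable Wronskian, so they are proportional.

*Step 3 (the score).* The function $\psi=-2u'/u$ solves

$$2\psi'-\psi^2=V\tag{9}$$

on the whole line. Suppose $|V|\le A^2$ on $[\xi-1,\xi+1]$. If $\psi(\xi)>\max(3,2A)$, then $\psi'\ge3\psi^2/8$ to the right of $\xi$, and $\psi$ blows up within distance $8/9$. If $\psi(\xi)<-\max(3,2A)$, it blows up to the left. Consequently

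$$|\psi(\xi)|\le C(1+|\xi|)^S,\qquad|\psi'(\xi)|\le C(1+|\xi|)^{2S},\tag{10}$$

where $C$ depends only on $S$ and a bound for the coefficients of $V$. We may therefore integrate (9) against any law with the given moments, and (4) proves (b).

*Step 4 (minimality).* Let $G$ have the moments of $P$ and finite information. Comparing (5) with (6) at $G$ gives $\sigma^2gI(G)\ge1$. Take the infimum over $G$. If $P$ is symmetric, symmetrizing $G$ preserves the moments and does not increase $I(G)$. ∎

### 3.2 SLS lies strictly inside the frontier

**Theorem 2 (Strict improvement).** *Under A2–A3 with $S=2$, $g_2^*=g_2$ if and only if $\gamma_3=0$ and $\gamma_4\ge0$. For every $S\ge2$, $g_S^*<g_S$ on $\mathcal P_S$ outside a Lebesgue-null set of central moment vectors.*

*Proof.* Let $p$ attain the first maximum in (1). With $G_*$ as in (8),

$$J_S=\mathbb E_P(2p'-p^2)\le\mathbb E_{G_*}(2p'-p^2)\le I(G_*)=I_S.$$

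If equality holds, (3) shows that $G_*$ has density proportional to $\exp(-\int p)$. Integrability forces $p$ to have odd degree $r\le S$. If $r=S$, equality also forces the top moments of $P$ and $G_*$ to agree. Up to translation, $G_*$ has $r$ parameters, and the top moment of $P$ adds one more only when $r<S$. So the $2S-1$ central moments lie in finitely many smooth families with at most $S$ parameters. This is a null set.

For $S=2$, equality forces $G_*$ to be Gaussian, so $\gamma_3=0$ and $\gamma_4\ge0$. Conversely, assume these conditions and $\sigma=1$. The top coefficient of $V_P$ is non-positive, so $I_2=\mathbb E_PV_P\le\mathbb E_{\mathcal N(0,1)}V_P\le1=J_2$. ∎

**Corollary 1 (Size of the improvement).** *Assume A2–A3 with $S=2$.*

*(a) If $\gamma_4\le-1$, then $1/g_2^*\ge\{(1-\gamma_4)/(3+\gamma_4)\}^2$.*

*(b) If $\gamma_3$ is fixed and $D=2+\gamma_4-\gamma_3^2\downarrow0$, then $1/g_2^*\sim(4+\gamma_3^2)/D$, whereas $1/g_2=1+\gamma_3^2/D$.*

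*Proof.* Take $\sigma=1$, and let $G$ have the given moments and finite information.

(a) Put $\mu=3+\gamma_4\le2$, $a_j=\mathbb E_G|\xi|^j$ and $s=a_3^2<\mu$. Apply (3) on the span of $\xi$ and $\xi|\xi|$, and use $a_1a_3\ge1$:

$$I(G)\ge1+\frac{(2a_1-a_3)^2}{\mu-s}\ge1+\frac{(2-s)^2}{s(\mu-s)}\ge1+\frac{8(2-\mu)}{\mu^2}=\Big(\frac{4-\mu}{\mu}\Big)^2.$$

The last inequality is equivalent to $\{2\mu-(4-\mu)s\}^2\ge0$.

(b) The polynomial $p=\xi^2-\gamma_3\xi-1$ has $\mathbb E_Gp^2=D$. At its roots $r_-<r_+$ it has slopes $-\lambda$ and $\lambda$, where $\lambda^2=4+\gamma_3^2$. Fix a smooth $\chi$ with $|\chi|\le1$, equal to $-1$ near $(-\infty,r_-]$ and to $1$ near $[r_+,\infty)$. Then $|(\chi p)'-\lambda|\le C|p|$. For small $D$, (3) gives $I(G)\ge(\lambda-C\sqrt D)^2/D$.

For the reverse bound, convolve $\mathcal N(0,w)$ with the centered two-point law of variance $1-w$ and third moment $\gamma_3$. The result has information at most $1/w$ and $\gamma_4=\gamma_3^2/(1-w)-2(1-w)^2$. Hence $D=\lambda^2w+O(w^2)$. ∎

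On the uniform law SLS gains nothing over OLS, while its four moments guarantee a relative efficiency of at least $121/81$. By (b), the advantage over SLS is unbounded on symmetric laws.

### 3.3 The feasible estimator

Use the first $\lceil\sqrt N\rceil$ observations to compute OLS residual moments up to order $2S$. Let $\hat\psi$ be the score that Theorem 1 assigns to them. On the remaining observations, compute the OLS slope $\hat\beta^{(0)}$, its residuals $\hat e_i$, and $z_i=x_i-\bar x$. Set

$$\hat\beta^*=\hat\beta^{(0)}+\frac{\sum z_i\hat\psi(\hat e_i)}{\sum z_i^2\hat\psi'(\hat e_i)},$$

with an arbitrary value when this is undefined.

**Proposition 1 (Feasible frontier estimator).** *Under A1–A4, at each fixed law, $\sqrt N(\hat\beta^*-\beta_1)$ converges to a centered normal law with variance*

$$\frac{\operatorname{Var}\psi_P}{v(\mathbb E\psi_P')^2}\le c_2g_S^*.$$

The proof is in Supplement S1. At $S=2$, this estimator chooses its score from the same four moments as SLS. Its asymptotic variance is never larger than that of SLS, and it is strictly smaller whenever $\gamma_3\ne0$ or $\gamma_4<0$.

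## 4 Uniform attainment of the frontier

### 4.1 Main theorem

**Theorem 3 (Uniform attainment).** *Assume A1 and A4. There are estimators $\hat\beta_N$, constructed from the data alone, and a constant $C=C(B)$ such that, for all $N$, $\beta$ and $t>0$,*

$$\Pr\Big\{|\hat\beta_N-\beta_1|>t\sqrt{c_2g_S^*/N}\Big\}\le2\bar\Phi(t)+CN^{-1/196}$$

*in both of the following cases:*

*(a) $S=2$ and $P$ is any law in $\mathcal P_2$;*

*(b) $S=3$ and $P$ is any symmetric law in $\mathcal P_3$.*

With Theorem 1(c), this identifies $g_2^*$ as the smallest uniformly attainable function of four moments. The law may change with $N$. It may be discrete, its kurtosis may diverge, and $g_2^*$ may tend to zero at any rate.

The difficulty is that moments can be dominated by a component too rare to be sampled. We show that such a component cannot appreciably raise $I_2$.

### 4.2 Why a rare component cannot raise the information

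Write $\|V\|_a=\max_{|t|\le1}|V(a+t)|$. By equivalence of norms on polynomials of bounded degree, $\|V\|_a$ controls the Taylor coefficients of $V$ at $a$. For the same reason,

$$\deg U\le k,\ \ |U|\le A\text{ on an interval of length }\ell\quad\Longrightarrow\quad|U|\le C_kA(1+r/\ell)^k\tag{11}$$

within distance $r$ of that interval.

**Lemma 1 (Comparison at critical points).** *Let $V$ have degree at most four, or be even with degree at most six. If $V'(b)=0$, then for every $a\in\mathbb R$,*

$$\|V\|_b\le C\{\|V\|_a+|V(b)|\},$$

*where $C$ is absolute.*

*Proof.* After subtracting $V(b)$ and rescaling $V$, we may assume $V(b)=0$ and $\|V\|_a\le1$. In the even case, take $a,b\ge0$. Put $d=|a-b|$. If $d\le2$, use (11). Suppose $d>2$.

*Degree four.* Write $V=(\xi-b)^2U$ with $\deg U\le2$. Then $\|U\|_a\le4/d^2$, and (11) gives $\|U\|_b\le C$.

*Even degree six, $b=0$.* Write $V=\xi^2U(\xi^2)$ with $\deg U\le2$. We have $|U|\le a^{-2}$ on $[a^2,(a+1)^2]$, whose length exceeds $2a$. By (11), $|U|\le C$ on $[0,1]$.

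*Even degree six, $b>0$.* Write $V=(\xi^2-b^2)^2U(\xi^2)$ with $\deg U\le1$, and put $s=a+b\ge d$. On $[a^2,(a+1)^2]$ we have $|U|\le4/(ds)^2$. This interval has length $2a+1\le2ds$. For $|\xi-b|\le1$, we have $|\xi^2-a^2|\le3ds$ and $|\xi^2-b^2|\le3s$. Thus (11) gives

$$|V(\xi)|\le\frac{Cs}{d(2a+1)}\le C,$$

because $s\le2a+d\le d(2a+1)$. ∎

The constant does not depend on the distance between $a$ and $b$. This yields the following estimate, which involves no tail condition.

**Proposition 2 (One-sided stability).** *In either case of Theorem 3, if $0<\varepsilon\le1/24$ and $d_K(P,G)\le\varepsilon$, then*

$$I_S(P)\le(1+C\varepsilon^{1/7})\,I(G),$$

*where $C$ is absolute.*

*Proof.* We may assume $I(G)<\infty$ and rescale both laws so that $I(G)=1$. By (2), an interval of length $\ell$ has $P$-mass at most $\ell/2+2\varepsilon$. Let $V=V_P$ and $M=\max V>0$. If $P$ is symmetric, $V$ is even by uniqueness. So Lemma 1 applies in both cases.

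*Step 1 (one interval on which $V$ is controlled).* Since $\mathbb E_PV>0$ and $V\le M$, the set $\{V\ge-M\}$ has $P$-mass at least $1/2$. It consists of at most three intervals. One of them has mass at least $1/6$, and hence length at least $1/6$. On it $|V|\le M$. By (11), $\|V\|_a\le CM$ at any point $a$ of that interval.

*Step 2 (all positive peaks are controlled).* Let $X$ be the set of local maximizers at which $V>0$. It has at most three points. Lemma 1 gives $\|V\|_b\le CM$ for every $b\in X$. At a global maximizer, this implies $V\ge M/2$ on an interval of absolute length $c$. By (7), $M\le C$. Therefore

$$|V(b+t)|\le C(1+|t|)^6,\qquad|V'(b+t)|\le C(1+|t|)^5\qquad(b\in X).\tag{12}$$

*Step 3 (localization).* Put $L=\varepsilon^{-1/7}$ and

$$\chi(\xi)=\min\{1,\,(2-\operatorname{dist}(\xi,X)/L)_+\}.$$

Each component of $\{V>4\pi^2/L^2\}$ contains a point of $X$, and by (7) it has length at most $L$. So $\chi=1$ on this set, and everywhere

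$$V\le V\chi^2+4\pi^2/L^2.$$

By (12), the compactly supported function $V\chi^2$ has total variation at most $CL^6$. Its expectations under $P$ and $G$ therefore differ by at most $C\varepsilon L^6$. If $f$ is the density of $G$, admissibility gives

$$\mathbb E_GV\chi^2\le4\int\{(\chi\sqrt f)'\}^2\le(1+2/L)^2.$$

Combining these bounds,

$$I_S(P)=\mathbb E_PV\le(1+2/L)^2+C\varepsilon L^6+4\pi^2/L^2\le1+C\varepsilon^{1/7}.\qquad∎$$

### 4.3 Proof of Theorem 3

It remains to collect information that survives small perturbations of the law. A one-step kernel estimator of the Stone–Bickel type does this. We use it as a tool and claim no novelty for it; Supplement S2 gives the construction and proof.

**Proposition 3 (Auxiliary estimator).** *Assume A4 and put $\eta=N^{-1/28}$. There are estimators $\hat\beta_N$ and constants $C_1,C$, depending only on $B$, with the following property. Suppose the errors are i.i.d. with law $P$ and independent of the design. Suppose also that $0<\Lambda<\infty$ and $I(G)\ge\Lambda$ whenever $d_K(P,G)\le C_1\eta$. Then*

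$$\Pr\{\sqrt{Nv\Lambda}\,|\hat\beta_N-\beta_1|>t\}\le2\bar\Phi(t)+C\eta\qquad(t>0).$$

*Proof of Theorem 3.* For large $N$, Proposition 2 allows $\Lambda=I_S(P)/(1+C\eta^{1/7})$. Now use $c_2g_S^*=1/(vI_S)$ and the bound $\bar\Phi(t/(1+\delta))\le\bar\Phi(t)+C\delta$. Enlarging $C$ covers the remaining $N$. ∎

### 4.4 What Theorem 3 adds beyond adaptive estimation

Pointwise adaptation does not imply Theorem 3. The Fisher information dominates every $I_S$ and $J_S$, yet most of these are not uniformly attainable.

Smoothing at a radius tied to $\sigma$, as in Theorem 1 of Gupta, Lee and Price (2023), does not suffice either. Radius $r$ gives information at most $1/r^2$, whereas $\sigma^2I_2$ is unbounded on $\mathcal P_2$. Proposition 2 supplies the required comparison between moments and observable information.

## 5 Where uniform attainment stops

For $q>0$, let $\mathcal P_S(q,K)$ consist of the laws in $\mathcal P_S$ that have a density bounded by $K$ and satisfy $\mathbb E|e-a|^q\le K$ for some $a$. Let $Z$ be standard normal.

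**Theorem 4 (Classification).** *Assume A1 and A4. Let $S\ge2$, $q>0$ and $K>\max\{1,\mathbb E|Z|^q\}$. Each coefficient is uniformly attainable on each class exactly under the condition shown.*

| Class | $g_S$ | $g_S^*$ |
|---|---|---|
| $\mathcal P_S$ | $S=2$ | $S=2$ |
| symmetric laws in $\mathcal P_S$ | $S\le4$ | $S\le3$ |
| $\mathcal P_S(q,K)$ | $q>S-2$ | $q>S-2$ |

*In the negative cases of the first two rows, and for $q<S-2$ in the third, no constant multiple of the coefficient is uniformly attainable.*

*Proof. Step 1 (positive cases).* Since $g_S^*\le g_S$, attainment of $g_S^*$ implies attainment of $g_S$. The first two rows follow from Theorem 3, because $g_4=g_3$ under symmetry: the even part of $p$ cannot increase the objective in (1). The third row is proved in Supplement S3.

*Step 2 (a criterion for failure).* Suppose a class contains translates of laws $P_R$ that converge to $\mathcal N(0,1)$ in total variation as $R\to\infty$, and that

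$$\liminf_R\ \frac1{\sigma^2(P_R)\,g(P_R)}>\Lambda.$$

Fix $N$ and let $R\to\infty$. The supremum in (6) is then at least the supremum over $\beta$ of $\Pr\{\sqrt{Nv\Lambda}\,|\hat\beta_N-\beta_1|>t\}$ under standard Gaussian errors. By (5), its lower limit in $N$ is at least $2\bar\Phi(t/\sqrt\Lambda)$. So $\Lambda>1$ excludes $g$, and arbitrarily large $\Lambda$ excludes every multiple of $g$.

*Step 3 (first and third rows).* Let $S\ge3$, fix $\kappa>0$, and take

$$P_R=(1-w)\,\mathcal N(0,1)+w\,\mathcal N(R,w^2),\qquad w=\kappa R^{2-S}.$$

Let $H$ be the monic Hermite polynomial of degree $S-1$. For $\theta>0$, put

$$p(\xi)=\{\xi-\theta H(\xi)\}(1-\xi/R).$$

Under the first component, $\mathbb Ep'\to1$ and $\mathbb Ep^2\to1+\theta^2(S-1)!$. Under the second, $\mathbb Ep'\sim\theta R^{S-2}$ and $\mathbb Ep^2=O(w^2R^{2S-4})=O(1)$. Taking $\theta=\kappa/(S-1)!$ in (1) gives

$$\liminf_RJ_S(P_R)\ge\frac{(1+\theta\kappa)^2}{1+\theta^2(S-1)!}=1+\frac{\kappa^2}{(S-1)!}.$$

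This settles the first row.

The density of $P_R$ is below one. Its $q$-th absolute moment tends to $\mathbb E|Z|^q$ if $q<S-2$, and to $\mathbb E|Z|^q+\kappa$ if $q=S-2$. The third row therefore allows every $\kappa$ in the former case and a small positive $\kappa$ in the latter.

*Step 4 (symmetric laws).* Take

$$P_R=(1-w)\,\mathcal N(0,1)+\tfrac w2\,\mathcal N(R,w^2)+\tfrac w2\,\mathcal N(-R,w^2).$$

For $g_5$, let $w=\kappa/R^2$ and $p=\xi^3(\xi^2/R^2-1)$. Then $\mathbb Ep'\to2\kappa-3$ and $\mathbb Ep^2\to15$. So $\liminf_RJ_5(P_R)$ is unbounded in $\kappa$.

For $g_4^*$, let $w=\kappa/R$ and $p=\xi^2(\xi^2/R^2-1)$, so that $\mathbb Ep^2\to3$ and $\mathbb E\xi^2/R\to\kappa$. Put $\psi=\operatorname{sgn}(\xi)p$, which is $C^1$. For $R\ge1$, we have $|\xi|\,|\xi^2/R^2-1|\le1+|p|$ and $|\xi|\ge\xi^2/R-|p|$. Hence

$$\psi'=2|\xi|+4|\xi|(\xi^2/R^2-1)\ge2\xi^2/R-4-6|p|.$$

Uniformly over laws $G$ with the same eight moments as $P_R$, it follows that

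$$\mathbb E_G\psi^2=3+o(1),\qquad\mathbb E_G\psi'\ge2\kappa-4-6\sqrt3-o(1).$$

By (3), $\liminf_RI_4(P_R)$ is unbounded in $\kappa$. Finally, $J_S$ and $I_S$ are non-decreasing in $S$, and all the laws used have moments of every order. ∎

The example in the introduction is Step 3 with $S=3$, $R=10^8$, $\kappa=100$ and $\theta=50$. There $\mathbb Ep'>5000$ and $\mathbb Ep^2<5100$, so $J_3>4900$.

## 6 Discussion

### 6.1 Degree two is a boundary of the family

At a fixed law, SLS is one step on an increasing scale of efficiencies. Uniformly over laws, it marks the end of that scale. Four moments cannot force a rare, remote cluster to be narrow enough to carry appreciable information, by Proposition 2. Six moments can, and the formula then counts information from observations that are almost never seen.

This separates the three closed forms in Zabolotnii (2026). The SLS formula and the symmetric degree-three formula are uniformly attainable on their whole domains. The general degree-three formula needs an additional restriction. By Theorem 4, common bounds on the density and the variance suffice at degree three, but sufficiently large such bounds do not suffice at degree four.

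### 6.2 Limitations

First, we treat one slope, a bounded regressor, and errors independent of the design. Our non-polynomial scores use independence, so Theorem 2 does not conflict with the efficiency of SLS in the larger model of Kim and Ma (2012).

Second, the moment-calibrated estimator of Proposition 1 is analysed only at a fixed law. The uniform estimator uses a kernel score, and its constants and exponent are not intended for practical sample sizes.

Third, Theorem 3 bounds error probabilities and does not bound the mean squared error.

Fourth, the negative results concern uniformity. They leave the fixed-law asymptotics of PMM intact.

## 7 Conclusion

Under A1–A4, four error moments guarantee the slope variance $c_2g_2^*/N$, which is smaller than the SLS variance unless $\gamma_3=0$ and $\gamma_4\ge0$. One estimator meets this guarantee uniformly over $\mathcal P_2$ in the sense of (6), and no smaller function of four moments can be met. For six moments, the corresponding statement holds on symmetric laws and fails by an unbounded factor on arbitrary laws. Whether a score chosen from four sample moments alone can attain $g_2^*$ uniformly remains open.

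## Supplementary material

### S1 Proof of Proposition 1

*Step 1 (continuity of the score).* Index $V$, $u$ and $\psi$ by the moment vector $m\in\mathcal M$. The finite convex function $I_S$ has a unique supporting hyperplane at each point. It is therefore continuously differentiable (Rockafellar, 1970, Theorems 25.1 and 25.5), and $V_m$ is continuous in $m$.

Let $m_j\to m$. By (8), the $u_{m_j}$ are bounded in $H^1$. The densities $u_{m_j}^2$ are tight because their second moments are bounded. Every subsequence thus has a further subsequence converging locally uniformly to a normalized non-negative $H^1$ solution for $V_m$. By uniqueness, the limit is $u_m$.

The differential equation gives local uniform convergence of the derivatives too. Hence $\psi_{m_j}\to\psi_m$ and, by (9), $\psi_{m_j}'\to\psi_m'$ locally uniformly. The bounds (10) hold with one constant near $m$.

*Step 2 (expansion).* The pilot moments converge in probability to $m$, by A2, A4 and consistency of OLS. Let $n$ be the number of remaining observations, and write $\psi=\psi_m$. We have $\hat e_i=e_i-\bar e-\Delta z_i$, where $\bar e$ and $\Delta=\hat\beta^{(0)}-\beta_1$ are $O_p(N^{-1/2})$ and the $z_i$ are bounded.

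By Step 1 and dominated convergence,

$$\mathbb E\sup_{|m'-m|\le\delta,\ |t|\le\delta}|\psi_{m'}'(e+t)-\psi'(e)|\to0\qquad(\delta\downarrow0).$$

The mean value theorem and the law of large numbers now give

$$\frac1n\sum z_i\hat\psi(\hat e_i)=\frac1n\sum z_i\hat\psi(e_i)-\Delta v\,\mathbb E\psi'+o_p(N^{-1/2}),\qquad\frac1n\sum z_i^2\hat\psi'(\hat e_i)\to_pv\,\mathbb E\psi'.$$

Condition on the pilot and the design. Since $\sum z_i=0$, the variable $n^{-1/2}\sum z_i(\hat\psi-\psi)(e_i)$ has mean zero. Its variance is at most $C\int(\hat\psi-\psi)^2dP$, which tends to zero in probability by Step 1 and (10). Therefore

$$\hat\beta^*-\beta_1=\frac{n^{-1}\sum z_i\psi(e_i)}{v\,\mathbb E\psi'}+o_p(N^{-1/2}).$$

The central limit theorem and Theorem 1(b) complete the proof. ∎

### S2 Proof of Proposition 3

*Construction.* Fix the probability density $k(\xi)\propto\exp\{-1/(1-\xi^2)\}$ on $(-1,1)$. It is smooth and even, and $I(k)<\infty$. Put $n_0=\lceil\eta N\rceil$ and $n=N-3n_0$. For the finitely many $N$ with $n<N/2$, use any estimator. Otherwise proceed as follows.

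1. Split the first $2n_0$ observations into pairs. Let $\tilde\beta$ be a median of the pair slopes, omitting pairs with equal regressors, as in Theil (1950). Put $\tilde\beta=0$ if no pair remains. Set $r_i=y_i-\tilde\beta x_i$.
2. Let $\hat P$ be the empirical law of the next $n_0$ residuals. Let $s$ be the length of a shortest closed interval of $\hat P$-mass at least $\eta$. If $s=0$, return $\tilde\beta$.
3. Let $\hat f$ be the convolution of $k$ with the empirical law of these $n_0$ values $r_i/s$. Put $\psi_0=-\hat f'/(\hat f+\eta^4)$ and $\psi=k*\psi_0$.
4. On the last $n$ observations, with $z_i=x_i-\bar x$, return

$$\hat\beta_N=\tilde\beta+s\,\frac{\sum z_i\psi(r_i/s)}{\sum z_i^2\psi'(r_i/s)},$$

or $\tilde\beta$ if the denominator vanishes.

We may assume that $N$ is large. By equivariance, take $\mathbb Ex=0$ and $v=1$, and absorb $\beta_0$ into $P$. Then $r_i=e_i-\Delta x_i$, where $\Delta=\tilde\beta-\beta_1$. Put $\rho=\eta^{11}$, and recall that $N=\eta^{-28}$.

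*Step 1 (the pilot slope).* Let $s_*$ be the infimum of the lengths of closed intervals with $P$-mass at least $\eta/2$. If $s_*>0$, take such an interval of length $2s_*$ and cut it into $\lceil2/\rho\rceil$ equal pieces. For independent errors $e,e'$, Cauchy–Schwarz gives

$$\Pr(|e-e'|\le\rho s_*)\ge c\eta^2\rho.$$

This also holds if $s_*=0$, since then $\Pr(|e-e'|\le t)\ge\eta^2/4$ for all $t>0$. Moreover, $\mathbb E(x-x')^2=2$ implies $\Pr(|x-x'|\ge1)\ge1/(4B^2)$.

Score a pair $+1$ if its slope error exceeds $\rho s_*$, $0$ if it is omitted, and $-1$ otherwise. Slope errors are symmetric, so the mean score is at most $-c\eta^2\rho$. The event $\Delta>\rho s_*$ requires a non-negative total score. By Hoeffding's inequality and the same argument for the other tail,

$$\Pr(|\Delta|>\rho s_*)\le2\exp(-cn_0\eta^4\rho^2)\le C\eta.$$

*Step 2 (the bandwidth).* Given $\Delta$, let $\tilde P$ be the law of $e-\Delta x$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $d_K(\hat P,\tilde P)\le\rho$ except with probability $2\exp(-2n_0\rho^2)\le C\eta$. Condition from now on on pilot data satisfying this bound and $|\Delta|\le\rho s_*$.

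The shortest interval has $\tilde P$-mass at least $\eta/2$. Hence $s_*\le s+2B|\Delta|\le s+s_*/2$, and $|\Delta|\le2\rho s$. If $s=0$, the estimator is exact. Otherwise rescale the responses, $P$ and $\Lambda$ so that $s=1$.

Intervals shorter than one now have $\hat P$-mass below $\eta$, and some unit interval has mass at least $\eta$. Passing from $\hat P$ to $\hat f$, or from $\tilde P$ to $P$, moves each point by at most one. Consequently

$$c\eta\le\max\hat f\le C\eta,\qquad d_K(\hat f,P)\le C\eta.$$

*Step 3 (a nearby law).* Put

$$u=\sqrt{\hat f+\eta^4}-\eta^2,\qquad\hat J=\int\frac{\hat f'^2}{\hat f+\eta^4}=I(u^2).$$

Then $\hat f=u^2+h$ with $0\le h=2\eta^2u\le C\eta^{5/2}$. Since $\max u^2\ge c\eta$, (2) gives $\hat J\ge c\eta^2$.

Let $k_R$ be $k$ dilated by $R=\eta^{-3/2}$, and let $G$ have density $u^2+h*k_R$. Then

$$d_K(G,\hat f)\le2R\max h\le C\eta,\qquad I(G)\le\hat J+I(k)\eta^3\le(1+C\eta)\hat J.$$

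Choose the constant $C_1$ so that these bounds give $d_K(G,P)\le C_1\eta$. The hypothesis yields $\Lambda\le(1+C\eta)\hat J$.

*Step 4 (quality of the score).* We have $\|\psi_0\|_\infty+\|\psi_0\|_{L^1}\le C\eta^{-4}$. So $\psi$, $\psi'$ and $\psi''$ are bounded by $C\eta^{-4}$, and $W=k*(2\psi_0'-\psi_0^2)$ satisfies

$$\|W'\|_\infty+\|W'\|_{L^1}\le C\eta^{-8}.$$

Jensen's inequality gives $W\le2\psi'-\psi^2$. Integration by parts gives

$$\mathbb E_{\hat P}W=\int(2\psi_0'-\psi_0^2)\hat f\ge\hat J.$$

Replacing $\hat P$ by $\tilde P$ costs at most $\rho\|W'\|_{L^1}$. Replacing $\tilde P$ by $P$ costs at most $2B\rho\|W'\|_\infty$. Thus

$$J:=\mathbb E_P(2\psi'-\psi^2)\ge\hat J-C\eta^3\ge(1-C\eta)\hat J.$$

It follows that $\Lambda\le(1+C\eta)J$ and $a:=\mathbb E_P\psi'\ge J/2\ge c\eta^2$.

*Step 5 (the Newton step).* Apply Hoeffding's inequality to the last $n$ observations. Except with probability $C\eta$, we have $|\bar x|\le\rho$, and the averages of $x_i^j\psi(e_i)$ and $x_i^j\psi'(e_i)$, for $0\le j\le2$, are within $\eta^7$ of their means. Put $T=n^{-1}\sum x_i\{\psi(e_i)-\mathbb E\psi\}$. Taylor's formula and $|\Delta|\le2\rho$ give

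$$\frac1n\sum z_i\psi(r_i)=T-a\Delta+O(\eta^{18}),\qquad\frac1n\sum z_i^2\psi'(r_i)=a+O(\eta^7).$$

Hence $\hat\beta_N-\beta_1=\{T+O(\eta^{18})\}/\{a+O(\eta^7)\}$. Since $\sqrt J/a\le C/\eta$,

$$\sqrt{N\Lambda}\,|\hat\beta_N-\beta_1|\le(1+C\eta)|Y|+C\eta^3,\qquad Y=\sqrt{nJ}\,T/a.\tag{S.1}$$

The variable $Y$ is $n^{-1/2}$ times a sum of centered i.i.d. terms bounded by $C\eta^{-5}$. Their variance $\tau^2$ is at most one by (4).

If $\tau\ge\eta^2$, the Berry–Esseen error is at most $C\eta^7$. If $\tau<\eta^2$, Chebyshev's inequality gives $\Pr(|Y|>\eta)\le\eta^2$, while $2\bar\Phi(t)\ge1-\eta$ for $t\le\eta$. In both cases,

$$\Pr(|Y|>t)\le2\bar\Phi(t)+C\eta\qquad(t\ge0).$$

Together with (S.1), this proves the proposition. ∎

### S3 The positive part of the third row of Theorem 4

Let $q>S-2$ and $P\in\mathcal P_S(q,K)$. Translate $P$ so that $\mathbb E|e|^q\le K$. Constants may depend on $S$, $q$ and $K$. Put $V=V_P$ and $A=\max\{1,\|V\|_0\}$.

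*Step 1 (growth of the positive part).* We claim that

$$V(\xi)\le C\sqrt A\,(1+|\xi|)^{S-2}.\tag{S.2}$$

We may assume $V(\xi)>4\pi^2$. Applying (7) on each side of $\xi$ gives a local maximizer $b$ with $|b-\xi|<1$ and $M:=V(b)\ge V(\xi)$. We first show that

$$V(b+t)\ge M-\Gamma t^2\quad(|t|\le1),\qquad\Gamma=C\{A(1+|b|)^{2S-4}+M\}\ge M.\tag{S.3}$$

For $|b|\le2$, this is Taylor's formula. For $|b|>2$, let $r(y)=y^{2S-1}\{2S-(2S-1)y\}$, so that $r(1)=1$ and $r'(1)=0$. Then

$$V(y)=M\,r(y/b)+(y-b)^2U(y),\qquad\deg U\le2S-2.$$

On $[-1,1]$ we have $|U|\le Cb^{-2}(A+M|b|^{1-2S})$. By (11), $\|U\|_b\le C(A|b|^{2S-4}+M)$. Since $r(1+t/b)\ge1-Ct^2$, (S.3) follows.

By (S.3), $V\ge M/2$ on an interval of length $\sqrt{2M/\Gamma}$. Inequality (7) gives $M^2\le4\pi^2\Gamma$, which implies (S.2).

*Step 2 (a uniform bound on $A$).* Suppose $A>1$. Choose $R_0\ge1$ with $KR_0^{-q}\le1/4$. The set $\{|\xi|\le R_0:|V(\xi)|\le\delta A\}$ consists of at most $2S$ intervals. By (11), each has length at most $C\delta^{1/(2S)}$. For a small constant $\delta$, the density bound makes the $P$-mass of this set at most $1/4$. Hence $\mathbb E_P|V|\ge\delta A/2$.

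On the other hand, $\mathbb E_PV>0$ and (S.2) give $\mathbb E_P|V|\le2\mathbb E_PV_+\le C\sqrt A$. Therefore $A\le C$.

*Step 3 (stability).* Let $d_K(P,G)\le\varepsilon\le1/8$, $L\ge1$, and $\chi=\min\{1,(2-|\xi|/L)_+\}$. Then

$$V\le V\chi^2+V_+\mathbf 1_{\{|\xi|>L\}}.$$

By (S.2), the last term has $P$-expectation at most $CL^{S-2-q}$. The total variation of $V\chi^2$ is at most $CL^{2S}$. As in Proposition 2, admissibility gives

$$I_S(P)\le\{\sqrt{I(G)}+2/L\}^2+C\varepsilon L^{2S}+CL^{S-2-q}.$$

Also $G[-R_0,R_0]\ge1/2$, so $I(G)\ge c$ by (2). Taking $L=\varepsilon^{-1/(2S+1)}$ yields $I_S(P)\le\{1+o(1)\}I(G)$ as $\varepsilon\to0$, uniformly over the class. Proposition 3 now gives (6) for $g_S^*$. ∎
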